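# Characterizing Monotonic Improvement in Proper PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which binary hypothesis classes have a proper PAC learner whose expected error never increases with the sample size, under any distribution. The known general construction of monotone learners leaves the class. We show that this cannot always be avoided: lines in the rational plane, which have VC dimension two, have no monotone proper PAC learner. For every prescribed starting sample size, we prove that such a learner exists if and only if the VC dimension $d$ and an asymmetry measure of the convex hull of the class are both finite. The learner uses conservative interpolation, an idea from monotonic policy improvement, and the asymmetry measures the room available for it. On a finite domain $X$, the worst-case sample complexity is $\Theta((d+\log|X|)/\varepsilon^2)$, compared with $\Theta(d/\varepsilon^2)$ without monotonicity.

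## 1 Introduction

PAC theory guarantees that a class of finite VC dimension can be learned from enough data. It does not guarantee that more data helps. The expected risk of standard learners can rise and fall repeatedly as examples are added (Loog, Viering, and Mey 2019). This led Viering, Mey, and Loog (2019) to ask when a class can be learned with a monotone learning curve.

Bousquet et al. (2022) showed that every VC class has a monotone PAC learner. Their learner sometimes outputs the negation of a hypothesis, so it is in general improper. This matters when the class expresses a constraint that every deployed model must satisfy. To our knowledge, published work does not say which classes can be learned both properly and monotonically, or at what cost.

Reinforcement learning faces a similar problem under the name of policy oscillation. Zhu and Matsubara (2020) address it by using entropy regularization to limit the distance between a candidate policy and the current one. They then interpolate between the two, with a coefficient proportional to the expected advantage, to obtain an improvement quadratic in that advantage.

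In this paper, we apply that idea to proper learning. An advantage estimated from data can have either sign, so the learner must be able to step away from a candidate as well as toward it. We measure how much room the convex hull of the class leaves for this backward step. We then prove that such room is necessary for *every* monotone proper learner, and that it is also sufficient.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 presents the characterization and the algorithm, Section 5 applies them to specific classes, and Section 6 discusses what remains open. The longer proofs are in the appendix.

## 2 Related Work

Devroye, Györfi, and Lugosi (1996) asked whether a universally consistent rule can be monotone, and Pestov (2021) constructed one. Bousquet et al. (2022) made any classification learner monotone at an additive cost of $O(\sqrt{\log n/n})$. In the binary case, their transformation preserves properness for classes closed under negation. The wrapper of Mhammedi (2021) stays within the class, but it is monotone only with high probability, or in expectation up to an additive term. We require properness and exact monotonicity together.

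Conservative interpolation originates with Kakade and Langford (2002) and was refined by Pirotta et al. (2013) and Zhu and Matsubara (2020). The particular update we use is also known. Its expected improvement is the absolute expediency of learning automata (Lakshmivarahan and Thathachar 1973). Its regret bound is that of Prod (Cesa-Bianchi, Mansour, and Stoltz 2007), in the normalized form of Freeman et al. (2020). Our contribution is to determine when this update can be applied to a whole class, and to prove that no other method works when it cannot.

Our complexity measure is related to the Minkowski measure of asymmetry (Grünbaum 1963). It is also related to the representation dimension of pure differential privacy (Beimel, Nissim, and Stemmer 2013). That dimension requires one distribution over hypotheses to serve all targets. We allow a different distribution for each target and require only that their means agree.

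## 3 Preliminary

### 3.1 Proper and Monotone Learning

Let $X$ be countable, and let $\mathcal H\subseteq\{-1,1\}^X$ have VC dimension $d\ge1$. Let $K$ be the set of functions $x\mapsto\mathbb E_{h\sim Q}h(x)$, where $Q$ ranges over probability measures on $\mathcal H$. This set is closed under countable mixtures. For a distribution $D$ on $X\times\{-1,1\}$, define

$$
\operatorname{err}_D(f)=\mathbb E\,\frac{1-yf(x)}2,\qquad \operatorname{opt}_D=\inf_{h\in\mathcal H}\operatorname{err}_D(h).
$$

We write $\operatorname{err}_{\mu,h}$ when $x\sim\mu$ and $y=h(x)$, and $\operatorname{err}_T$ for the empirical error on a sample $T$.

A *proper learner* outputs a random member of $\mathcal H$. Its expected error depends only on the mean of that output, so we identify the learner with a map $A$ from samples to $K$. Its learning curve is

$$
e_n(D)=\mathbb E_{S\sim D^n}\operatorname{err}_D(A(S)).
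$$

The learner is **$N$-monotone** if $e_{n+1}(D)\le e_n(D)$ for all $n\ge N$ and all $D$. The cases $N=0$ and $N=1$ give the usual notion of a monotone learner, according to whether the empty sample is counted.

The sample complexity $m_A(\varepsilon)$ is the least $m\ge\max(N,1)$ such that $e_n(D)\le\operatorname{opt}_D+\varepsilon$ for all $n\ge m$ and all $D$. We call $A$ a PAC learner if $m_A(\varepsilon)$ is finite for every $\varepsilon>0$.

**Lemma 1** (Vershynin 2018, Section 8.3; Anthony and Bartlett 1999, Chapter 5). *There are absolute constants $C_0,C_0',\varepsilon_0>0$ such that:*

*(a) For all $D$ and $n\ge1$, $\;\mathbb E_{T\sim D^n}\sup_{h\in\mathcal H}|\operatorname{err}_T(h)-\operatorname{err}_D(h)|\le C_0\sqrt{d/n}$.*

*(b) Every learner has $m_A(\varepsilon)\ge C_0'd/\varepsilon^2$ for $\varepsilon\le\varepsilon_0$.*

By linearity, the supremum in (a) is unchanged if it is taken over $K$.

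### 3.2 Improvement by Conservative Interpolation

Let $p$ be a distribution over finitely many $f_i\in K$, and put $f_p=\sum_ip_if_i$. Given a fresh example $(x,y)$, let $\ell_i=(1-yf_i(x))/2$. The *conservative step* with rate $\eta\in(0,1/2]$ is

$$
p_i'=p_i(1+\eta\hat a_i),\qquad \hat a_i=\sum_lp_l\ell_l-\ell_i. \tag{1}
$$

Here $\hat a_i\in[-1,1]$ is an unbiased estimate of the advantage of $f_i$ over $f_p$. Eq. (1) is the first-order form of a KL-regularized update.

**Lemma 2.** *The vector $p'$ is a distribution, and*

$$
\operatorname{err}_D(f_p)-\mathbb E\operatorname{err}_D(f_{p'})=\eta\operatorname{Var}_{i\sim p}\big[\operatorname{err}_D(f_i)\big]\ge0 .
$$

*After $n$ steps from $p$, the expected error is at most $\operatorname{err}_D(f_i)+\ln(1/p_i)/(\eta n)+\eta$ for every $i$.*

*Proof.* See Appendix A.

Suppose the current mixture is $c=\zeta f+(1-\zeta)g$. Eq. (1) then moves it to

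$$
c+\frac{\eta\zeta}{1-\zeta}\,\hat a_f\,(f-c).
$$

This interpolates toward $f$ with a coefficient proportional to the estimated advantage. The component $g$ keeps the result inside $K$ when that estimate is negative.

## 4 Proposed Method

We first define the complexity measure and show that monotonicity forces it to be finite. We then state the characterization and describe the learner.

### 4.1 Anchors and Asymmetry

**Definition 3.** For $f,c\in K$ and $\zeta\in(0,1)$, we call $f$ a **$\zeta$-part** of $c$ if $c=\zeta f+(1-\zeta)g$ for some $g\in K$. An **anchor of order $N$** is a map $c:X^N\to K$. For a distribution $\mu$ on $X$, write $c(\mu)=\mathbb E_{\mu^N}\,c(x_1,\dots,x_N)$.

The **asymmetry** $\kappa_N(\varepsilon)$ is the least integer $k\ge1$ for which some anchor $c$ of order $N$ has the following property:

> For every finitely supported $\mu$ and every $h\in\mathcal H$, some $2^{-k}$-part $f$ of $c(\mu)$ satisfies $\operatorname{err}_{\mu,h}(f)\le\varepsilon$.

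If there is no such $k$, then $\kappa_N(\varepsilon)=\infty$.

A $\zeta$-part is also a $\zeta'$-part for every $\zeta'\le\zeta$, and $\kappa_N(\varepsilon)$ is nonincreasing in $\varepsilon$. For $N=0$, an anchor is a single point of $K$. The definition then asks for a point from which one can step a fixed fraction backward from an approximation of any hypothesis.

### 4.2 Monotonicity Fixes the Mean Output under Noise

Let $\mu^0$ be the distribution with $x\sim\mu$ and an independent fair label. For a proper learner $A$, let $\bar A_n(\mu)=\mathbb E_{S\sim(\mu^0)^n}A(S)$. Define an anchor $c_A$ of order $N$ by averaging $A$ over the $2^N$ labelings of its inputs, so that $c_A(\mu)=\bar A_N(\mu)$.

**Lemma 4.** *Let $n\ge\max(N,1)$ and $\gamma=\sup_D\big(e_n(D)-e_N(D)\big)$. For every $\mu$,*

$$
\|\bar A_n(\mu)-c_A(\mu)\|_\infty\le6\sqrt{n\gamma}.
$$

*In particular, $\bar A_n(\mu)=c_A(\mu)$ if $A$ is $N$-monotone.*

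*Proof.* See Appendix B.

The argument parallels the classical fact that an unbiased test has constant power on the boundary of the null hypothesis (Lehmann and Romano 2005). Any labeled sample can also arise from noise. Hence everything a monotone learner outputs after seeing $n$ examples must already be a part of its mean output after $N$ examples.

### 4.3 The Characterization

**Theorem 5.** *For every $N\ge0$, the class $\mathcal H$ has an $N$-monotone proper PAC learner if and only if $d<\infty$ and $\kappa_N(\varepsilon)<\infty$ for all $\varepsilon>0$. More precisely:*

*(a) Every $N$-monotone proper learner satisfies*

$$
m_A(\varepsilon)\ge\frac{\alpha^2(\kappa_N(\alpha)-3)}{6\varepsilon^2}\qquad\text{whenever }0<2\varepsilon\le\alpha\le1.
$$

*(b) If the two finiteness conditions hold, then one $N$-monotone proper learner satisfies, for all $\varepsilon\in(0,1)$,*

$$
m_A(\varepsilon)\le N+O\!\left(\frac{d+\kappa_N(\varepsilon/10)+\log(2/\varepsilon)}{\varepsilon^2}\right).
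$$

*Proof.* See Appendix C.

Part (a) with $\alpha=2\varepsilon$, together with Lemma 1(b), shows that the two bounds are polynomially related after a constant rescaling of $\varepsilon$. When a single anchor works without approximation, the logarithmic term can be removed.

**Theorem 6.** *Suppose that for some $c\in K$ and integer $k\ge1$, every $h\in\mathcal H$ is a $2^{-k}$-part of $c$. Then $\mathcal H$ has a $0$-monotone proper learner with $m_A(\varepsilon)=O((d+k)/\varepsilon^2)$.*

*Proof.* See Appendix D.

### 4.4 Algorithm for Monotone Proper Learning

We now describe the learner of Theorem 5(b). For $j\ge1$, let $k_j=\kappa_N(2^{-j})$, let $c_j$ be an anchor attaining this value, and set

$$
n_j=4^j\big(\lceil C_0^2\rceil d+k_j+j\big).
$$

**Reserves.** Stage $j$ will use $c_j(\mu_T)$, where $\mu_T$ is the empirical distribution of the inputs in a block $T$ of $n_j$ examples. Until then, a function with the same expectation holds its place.

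For $\mathbf i\in[n_j]^N$, let $\rho(\mathbf i)\in[N]^N$ renumber the distinct entries of $\mathbf i$ in order of first appearance. From the first $N$ inputs, form the *reserve*

$$
r_j=n_j^{-N}\sum_{\mathbf i\in[n_j]^N}c_j\big(x_{\rho(\mathbf i)_1},\dots,x_{\rho(\mathbf i)_N}\big).
$$

The inputs of $T$ indexed by $\mathbf i$ have the same joint law as $(x_{\rho(\mathbf i)_1},\dots,x_{\rho(\mathbf i)_N})$. Therefore

$$
\mathbb E\,r_j=\mathbb E\,c_j(\mu_T). \tag{2}
$$

**Candidate update.** Let $h_j$ minimize the empirical error on $T$. Definition 3 provides $f_j,g_j\in K$ with

$$
c_j(\mu_T)=2^{-k_j}f_j+(1-2^{-k_j})g_j,\qquad \operatorname{err}_{\mu_T,h_j}(f_j)\le2^{-j}. \tag{3}
$$

Replacing $r_j$ by this mixture introduces an accurate candidate without changing the expected error. Conservative steps then shift weight toward the best component.

**Algorithm 1: Monotone proper learning by conservative steps**

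1. Read $N$ examples and form the reserves. Output $\sum_{j\ge1}2^{-j}r_j$. Choose any $b_0\in K$.
2. For $j=1,2,\dots$:
   - (i) Read a block $T$ of $n_j$ examples, leaving the output unchanged. Compute $f_j$ and $g_j$ from Eq. (3).
   - (ii) Let $p$ be the distribution on $(b_{j-1},f_j,g_j)$ proportional to $\big(1-2^{1-j},\;2^{-j-k_j},\;2^{-j}(1-2^{-k_j})\big)$. Throughout the rest of the stage, output
   $$(1-2^{-j})f_p+\sum_{i>j}2^{-i}r_i. \tag{4}$$
   - (iii) Apply Eq. (1) with $\eta=2^{-j}$ to each of the next $n_j$ examples. Then set $b_j=f_p$.

On a sample of size $n\ge N$, the learner returns its current output when the examples run out. On smaller samples its output is arbitrary.

## 5 Results for Specific Classes

### 5.1 Boxes and Thresholds

Consider the products of intervals in $\mathbb Z^r$, allowing empty and unbounded intervals. The complement of a box is a disjoint union of $2r$ boxes. A box and these $2r$ boxes average to the constant function $(1-2r)/(2r+1)$, whichever box we start from. Theorem 6 therefore gives a $0$-monotone proper learner with the optimal sample complexity $O(r/\varepsilon^2)$.

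One-sided thresholds behave differently, although they form a subclass of the intervals. On $\{1,\dots,M\}$, take $\mu$ uniform on $\{i,i+1\}$ and let $h$ switch from $-1$ to $1$ between these points. Error at most $1/4$ forces $f(i+1)-f(i)\ge1$. Every member of $K$ is nondecreasing, so if $f$ is a $\zeta$-part of $c$, then $c(i+1)-c(i)\ge\zeta$. Summing over $i$ gives

$$
\kappa_0(1/4)\ge\log_2\frac{M-1}2 .
$$

The same argument shows that thresholds on $\mathbb Z$ have no $0$-monotone proper PAC learner.

They do have a $1$-monotone one. The next lemma applies with the list containing the thresholds at $x$ and $x+1$, where $x$ is the smallest positive example or, if there is none, the largest negative one.

**Lemma 7.** *Let $d<\infty$. Suppose that for each $n\ge N$ there is an integer $L$ and an assignment of a list of at most $L$ hypotheses to each tuple in $X^N$, with the following property. Every sample of size $n$ labeled by a member of $\mathcal H$ has $N$ entries, at distinct positions, whose inputs are assigned a list containing a hypothesis consistent with the whole sample. Then $\kappa_N(\varepsilon)<\infty$ for all $\varepsilon>0$.*

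*Proof.* See Appendix E.

In particular, the lemma covers every class with a proper sample compression scheme of size $N$ (Floyd and Warmuth 1995).

### 5.2 Finite Domains and Polynomial Curves

For a field $F$ with $|F|\ge d$, let $\mathcal P_d(F)$ be the class of graphs of polynomials of degree less than $d$, on the domain $F^2$. A point is labeled $1$ when it lies on the graph. By interpolation, the VC dimension is $d$.

**Theorem 8.** *Every class on a finite domain $X$ has a $0$-monotone proper learner with*

$$
m_A(\varepsilon)=O\big((d+\log|X|)/\varepsilon^2\big).
$$

*For every prime power $q\ge d$ and every $N<d$, each $N$-monotone proper learner for $\mathcal P_d(\mathbb F_q)$ needs $\Omega((d+\log|X|)/\varepsilon^2)$ examples when $\varepsilon\le\min(\varepsilon_0,1/4)$.*

**Theorem 9.** *The class $\mathcal P_d(\mathbb Q)$ has an $N$-monotone proper PAC learner if and only if $N\ge d$.*

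*Moreover, let $N<d$ and $n\ge\max(N,1)$. If a proper learner has $e_n(D)\le1/2$ for every distribution labeled by a member of $\mathcal P_d(\mathbb Q)$, then*

$$
\sup_D\big(e_n(D)-e_N(D)\big)\ge\frac{4^{-n}}{36\,n}.
$$

*Proofs.* See Appendix F.

The case $d=2$ is the class of non-vertical lines. It has no monotone proper PAC learner under either convention for the starting size. The second part of Theorem 9 shows that the obstruction persists when sufficiently small violations of monotonicity are allowed.

## 6 Discussion and Conclusion

For each starting size, we characterized the classes that can be learned properly with a monotone learning curve. The condition is that conservative interpolation has room to operate. When it holds, that update yields a learner, and when it fails, no learner exists. The theorem of Bousquet et al. (2022) therefore has no proper counterpart, and on finite domains the worst-case price of properness and monotonicity together is $\Theta(\log|X|/\varepsilon^2)$ additional examples.

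Three questions remain. For general classes, the bounds in Theorem 5 can differ by a factor polynomial in $1/\varepsilon$. We do not know whether every VC class has an $N$-monotone proper PAC learner for some finite $N$, although Theorem 9 shows that $N\ge d$ can be necessary. Finally, we have not studied the computational cost of finding anchors.

## Appendix

### A. Proof of Lemma 2

Since $\sum_ip_i\hat a_i=0$ and $|\eta\hat a_i|\le1/2$, the vector $p'$ is a distribution. Write $u_i=\operatorname{err}_D(f_i)$ and $\bar u=\sum_ip_iu_i$. Then

$$
\mathbb E\operatorname{err}_D(f_{p'})=\sum_ip_i\big(1+\eta(\bar u-u_i)\big)u_i=\bar u-\eta\operatorname{Var}_{i\sim p}[u_i].
$$

Let $p^{(t)}$ be the weights after $t$ steps. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives

$$
0\ge\ln p_i^{(n)}\ge\ln p_i+\eta\sum_{t<n}\hat a_i^{(t)}-\eta^2n.
$$

Taking expectations,

$$
\frac1n\sum_{t<n}\mathbb E\operatorname{err}_D(f_{p^{(t)}})\le u_i+\frac{\ln(1/p_i)}{\eta n}+\eta.
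$$

The expected errors are nonincreasing in $t$, so the same bound holds at $t=n$. ∎

### B. Proof of Lemma 4

All hypotheses have error $1/2$ under $\mu^0$, so $\gamma\in[0,1]$. Fix a labeled point $(x,y)$ and $\lambda\in(0,1]$, and let $D_\lambda=(1-\lambda)\mu^0+\lambda\delta_{(x,y)}$. For every $f\in K$,

$$
\operatorname{err}_{D_\lambda}(f)=\tfrac12-\tfrac\lambda2\,yf(x).
$$

Let $F_l=\mathbb E_{S\sim D_\lambda^l}A(S)$. The definition of $\gamma$ gives $y\big(F_n(x)-F_N(x)\big)\ge-2\gamma/\lambda$.

For $l\le n$, the total variation distance between $D_\lambda^l$ and $(\mu^0)^l$ is at most $n\lambda$. Hence $|F_l(x)-\bar A_l(\mu)(x)|\le2n\lambda$. Using both values of $y$, we obtain

$$
|\bar A_n(\mu)(x)-\bar A_N(\mu)(x)|\le2\gamma/\lambda+4n\lambda.
$$

Take $\lambda=\sqrt{\gamma/(2n)}$ if $\gamma>0$, and let $\lambda\to0$ otherwise. ∎

### C. Proof of Theorem 5

**Part (a).** Assume $n=m_A(\varepsilon)$ is finite, and put $t=2\varepsilon/\alpha\le1$. Fix $\mu$ and $h$. Let $D$ draw $x\sim\mu$ and set $y=h(x)$ with probability $(1+t)/2$. Then

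$$
\operatorname{err}_D(f)=\frac{1-t}2+t\operatorname{err}_{\mu,h}(f),\qquad \operatorname{opt}_D=\frac{1-t}2.
$$

It follows that $\mathbb E_{D^n}\operatorname{err}_{\mu,h}(A(S))\le\varepsilon/t=\alpha/2$.

The density of $D^n$ with respect to $(\mu^0)^n$ is $\Lambda(S)=\prod_i(1+ty_ih(x_i))$, and $\mathbb E_{D^n}\Lambda=(1+t^2)^n$. By Markov's inequality, the event $E=\{\Lambda\le2(1+t^2)^n\}$ has probability at least $1/2$ under $D^n$. Hence

$$
f=\mathbb E_{D^n}[A(S)\mid E]\quad\text{satisfies}\quad\operatorname{err}_{\mu,h}(f)\le\alpha.
$$

The conditional law $D^n(\cdot\mid E)$ has density at most $4(1+t^2)^n\le2^k$ with respect to $(\mu^0)^n$, where $k=\lceil2+n\log_2(1+t^2)\rceil$. So $(\mu^0)^n$ is a mixture of this law, with weight $2^{-k}$, and another probability law. Averaging $A$ shows that $f$ is a $2^{-k}$-part of $\bar A_n(\mu)$, which equals $c_A(\mu)$ by Lemma 4.

Neither $c_A$ nor $k$ depends on $\mu$ or $h$. Therefore

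$$
\kappa_N(\alpha)\le k\le3+\frac{nt^2}{\ln2}\le3+\frac{6n\varepsilon^2}{\alpha^2}.
$$

**Part (b).** Every output of Algorithm 1 lies in $K$. After the first $N$ examples, the output changes in two ways:

- Step (ii) replaces $2^{-j}r_j$ by $2^{-j}c_j(\mu_T)$ and leaves the other components unchanged. By Eq. (2), this preserves the expected error.
- Step (iii) applies Eq. (1) to a fresh example. By Lemma 2, conditionally on the past, this cannot increase the expected error.

The learner is therefore $N$-monotone.

For accuracy, Eq. (3) and the triangle inequality give $\operatorname{err}_T(f_j)\le\operatorname{err}_T(h_j)+2^{-j}$. Also $\mathbb E\operatorname{err}_T(h_j)\le\operatorname{opt}_D$. Applying Lemma 1(a) over $K$,

$$
\mathbb E\operatorname{err}_D(f_j)\le\operatorname{opt}_D+2^{-j}+C_0\sqrt{d/n_j}\le\operatorname{opt}_D+2\cdot2^{-j}.
$$

The initial weight of $f_j$ in $p$ is at least $2^{-j-k_j}$. Lemma 2 then gives

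$$
\mathbb E\operatorname{err}_D(b_j)\le\mathbb E\operatorname{err}_D(f_j)+\frac{2^j(j+k_j)}{n_j}+2^{-j}\le\operatorname{opt}_D+4\cdot2^{-j}.
$$

The remaining reserves in Eq. (4) have total weight $2^{-j}$. So the expected excess error is at most $5\cdot2^{-j}$ at the end of stage $j$, and at all later times by monotonicity.

Since $n_{i+1}\ge4n_i$, stage $j$ ends within $N+\frac83n_j$ examples. Choose the least $j$ with $5\cdot2^{-j}\le\varepsilon$. Then $2^{-j}>\varepsilon/10$, so $k_j\le\kappa_N(\varepsilon/10)$, and (b) follows.

The equivalence follows from (a), (b), and the fact that PAC learning requires finite VC dimension. ∎

### D. Proof of Theorem 6

We follow the candidate-switching scheme of Bousquet et al. (2022), replacing their choice between $h$ and $-h$ by an asymmetric test. Put $\zeta=2^{-k}$ and write $c=\zeta h+(1-\zeta)g_h$. Fix $D$, and define the advantage

$$
a(h)=\operatorname{err}_D(c)-\operatorname{err}_D(h)=\mathbb E\big[y(h(x)-c(x))/2\big].
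$$

Randomly rounding $y(h(x)-c(x))/2$ to $\pm1$ turns fresh examples into independent signs with mean $a=a(h)$.

**Tests.** For $t\ge1$, consider the test on $4^t$ signs that accepts when their sum exceeds a threshold, randomizing at the threshold so that it accepts with probability $\zeta$ when $a=0$. Let $\pi_t(a)$ be its acceptance probability. Output $h$ on acceptance and $g_h$ otherwise. The expected improvement over $c$ is

$$
\varphi_t(a)=\frac{a(\pi_t(a)-\zeta)}{1-\zeta}.
$$

Let $\varphi_0=0$, corresponding to outputting $c$, and let $\Gamma(a)=\max\{a,-\zeta a/(1-\zeta)\}$. The function $\Gamma$ is $1$-Lipschitz and at most $|a|$.

By the Neyman–Pearson lemma, our test maximizes the improvement at every $a$ among tests on $4^t$ signs that accept with probability $\zeta$ at $a=0$. Hence $0=\varphi_0\le\varphi_1\le\dots\le\Gamma$. For $t\ge1$ we claim

$$
\tfrac13\zeta\min\{2^ta^2,|a|\}\le\varphi_t(a)\le2^{t+1}a^2, \tag{5}
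$$

$$
\Gamma(a)-\varphi_t(a)\le2|a|e^{-4^ta^2/8}\qquad\text{if }4^ta^2\ge8k. \tag{6}
$$

The upper bound in (5) follows from Pinsker's inequality, which gives $|\pi_t(a)-\zeta|\le2^t|a|$.

For the lower bound, compare with the test that accepts with probability $\zeta(1+\sigma)$, where $\sigma$ is the majority of the first $2r+1=4^t-1$ signs. The mean of $\sigma$ is odd in $a$ and has derivative $(2r+1)\binom{2r}r4^{-r}(1-a^2)^r$. This derivative is nonnegative, and it is at least $2^t/3$ for $|a|\le2^{-t}$.

For (6) with $a>0$, compare with the test that accepts when the sum is at least $4^ta/2$. By Hoeffding's inequality, both of its error probabilities are at most $e^{-4^ta^2/8}\le\zeta$. For $a<0$, our test accepts only nonnegative sums, because $\zeta\le1/2$, so $\pi_t(a)\le e^{-4^ta^2/2}$.

**Mixing the tests.** Let $G_0=0$ and $G_{j+1}=(G_j+\varphi_{j+1})/2$. Then $G_j$ is the improvement of a mixture of the rules $t=0,\dots,j$, in which the rules $t\le s$ have total weight $2^{s-j}$. We claim that, for an absolute constant $C_1$,

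$$
0\le\Gamma-G_j\le C_1\sqrt k\,2^{-j}, \tag{7}
$$

$$
G_{j+1}-G_j\ge\frac{\zeta^2}{288}\min\{G_{j+1},2^{-j}\}. \tag{8}
$$

For (7), note that $\Gamma-G_j\le2^{-j}\sum_{t\le j}2^t(\Gamma-\varphi_t)$. The terms with $2^t|a|<\sqrt{8k}$ contribute at most $2\sqrt{8k}$ to the sum. By (6), the other terms contribute $O(1)$.

For (8), assume $a\ne0$ and write $\varphi=\varphi_{j+1}(a)\ge G_{j+1}(a)$. Let $s$ be the largest index in $\{0,\dots,j\}$ with $s=0$ or $2^{s+2}a^2\le\varphi$. By (5), $\varphi_t\le\varphi/2$ for all $t\le s$. Also, either $s=j$ or $2^{s+3}a^2>\varphi$. Thus

$$
G_{j+1}-G_j=\frac{\varphi-G_j}2\ge2^{s-j}\,\frac\varphi4\ge\frac\varphi4\min\Big\{1,\frac{\varphi}{2^{j+3}a^2}\Big\}.
$$

If $2^{j+1}|a|\le1$, then (5) makes this at least $\zeta\varphi/48$. Otherwise $\varphi\ge\zeta|a|/3$, and it is at least $\min\{\varphi/4,\ \zeta^22^{-j}/288\}$. This proves (8).

**The learner.** Start with output $c$ and an arbitrary candidate $h_0$. For $j\ge0$, stage $j+1$ reads three fresh blocks of $4^{j+1}$ examples.

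1. The first block gives an empirical risk minimizer $h'$.
2. The second gives empirical estimates $\hat a,\hat a'$ of $a=a(h_j)$ and $a'=a(h')$. Set $h_{j+1}=h'$ if $\Gamma(\hat a')-\Gamma(\hat a)\ge(C_1+5)\sqrt k\,2^{-j}$, and $h_{j+1}=h_j$ otherwise.
3. The third runs the mixture of tests for $h_{j+1}$, giving expected improvement $G_{j+1}(a(h_{j+1}))$ over $c$.

The output changes only at the end of a stage.

**Monotonicity.** Condition on $h_j$ and $h'$, and let $\Delta=G_{j+1}(a)-G_{j+1}(a')$. A switch causes a loss only if $\Delta>0$. In that case, (7) shows that a switch requires

$$
|\hat a-a|+|\hat a'-a'|\ge5\sqrt k\,2^{-j}+\Delta.
$$

By Hoeffding's inequality, this has probability at most $4e^{-25k/2}e^{-4^j\Delta^2/2}$. We have $\Delta\le G_{j+1}(a)$ and $\Delta e^{-4^j\Delta^2/2}\le2^{-j}$. So the expected loss from switching is at most

$$
4e^{-25k/2}\min\{G_{j+1}(a),2^{-j}\}.
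$$

Since $4e^{-25k/2}\le\zeta^2/288$, Eq. (8) covers this loss. Hence $\mathbb E\,G_{j+1}(a(h_{j+1}))\ge\mathbb E\,G_j(a(h_j))$, and the learner is $0$-monotone.

**Accuracy.** Whether or not it switches,

$$
\Gamma(a(h_{j+1}))\ge a'-(C_1+5)\sqrt k\,2^{-j}-|\hat a-a|-|\hat a'-a'|.
$$

By (7) and Lemma 1(a), the expected error after stage $j+1$ is at most

$$
\mathbb E\operatorname{err}_D(h')+O(\sqrt k\,2^{-j})\le\operatorname{opt}_D+O(\sqrt{d+k}\,2^{-j}).
$$

That stage ends within $4^{j+2}$ examples. ∎

### E. Proof of Lemma 7

Choose $n\ge\max\{N,4C_0^2d/\varepsilon^2\}$, and let $c(x_1,\dots,x_N)$ be the uniform mixture of the corresponding list. Fix $\mu$ and $h$, and draw $n$ examples from $\mu$ labeled by $h$.

By Lemma 1(a) and Markov's inequality, with probability at least $1/2$ every consistent hypothesis has error at most $\varepsilon$. There are at most $n^N$ ordered tuples of distinct positions, and the inputs at each have law $\mu^N$. By a union bound, the list of a tuple drawn from $\mu^N$ contains a hypothesis of error at most $\varepsilon$ with probability at least $1/(2n^N)$.

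Thus $c(\mu)$ is the mean of a random hypothesis that has error at most $\varepsilon$ with probability at least $1/(2Ln^N)$. Its conditional mean on that event is a $1/(2Ln^N)$-part of $c(\mu)$ and has error at most $\varepsilon$. ∎

### F. Proofs of Theorems 8 and 9

**Upper bound on finite domains.** Let $r=|X|$. For each $h\in\mathcal H$, consider the convex set

$$
K_h=\Big\{\frac{h+rg}{r+1}:g\in K\Big\}\subseteq\mathbb R^r.
$$

Any $r+1$ of these sets, $K_{h_0},\dots,K_{h_r}$, contain the point $(h_0+\dots+h_r)/(r+1)$. By Helly's theorem, all of them have a common point $c$. Every $h$ is then a $1/(r+1)$-part of $c$, which is the classical bound on Minkowski asymmetry. Apply Theorem 6 with $k=\lceil\log_2(r+1)\rceil$.

**A bound on anchors for curves.** Let $Z=\mathbb F_q$ if $F=\mathbb F_q$. If $F=\mathbb Q$, let $Z=\{1,\dots,q\}$ for an arbitrary positive integer $q$. For a polynomial $P$, let $\mu_P$ be uniform on $\{(z,P(z)):z\in Z\}$.

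For $f\in K$, write $f^+=(1+f)/2$. Each curve meets each vertical line once, so $\sum_{v\in F}f^+(z,v)\le1$ for every $z$. We claim that every anchor $c$ of order $N<d$ satisfies

$$
\inf_P\ \mathbb E_{x\sim\mu_P}\,c(\mu_P)^+(x)\le d/q. \tag{9}
$$

Draw the $d$ coefficients of $P$ independently and uniformly from $\mathbb F_q$, or from $\{1,\dots,M\}$ in the rational case. Draw $z,z_1,\dots,z_N$ independently and uniformly from $Z$, and put $x_i=(z_i,P(z_i))$. The average over $P$ of the quantity in (9) is

$$
\mathbb E\,c(x_1,\dots,x_N)^+(z,P(z)).
$$

The event $z\in\{z_1,\dots,z_N\}$ has probability at most $(d-1)/q$. Outside this event, fix the abscissae and put $W(u)=\prod_i(u-z_i)$.

The $q$ polynomials $P+\lambda W$, for $\lambda\in Z$, have degree less than $d$. They produce the same $x_1,\dots,x_N$ and take distinct values at $z$. So the corresponding values of the integrand sum to at most $1$. Each $P+\lambda W$ has the same law as $P$ over $\mathbb F_q$. Over $\mathbb Q$, its law is within total variation distance $o(1)$ of that of $P$ as $M\to\infty$. The conditional expectation is therefore at most $1/q+o(1)$, which proves (9).

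**Lower bounds.** Suppose $f$ is a $\zeta$-part of $c(\mu_P)$ and has error at most $1/2$ on $\mu_P$ with all labels equal to $1$. Then $\mathbb E_{\mu_P}f^+\ge1/2$, so $\mathbb E_{\mu_P}c(\mu_P)^+\ge\zeta/2$. By (9),

$$
\kappa_N(1/2)\ge\log_2\frac q{2d}\qquad\text{for }N<d. \tag{10}
$$

Over $\mathbb F_q$, Theorem 5(a) with $\alpha=1/2$ and Lemma 1(b) give

$$
m_A(\varepsilon)\ge\frac1{\varepsilon^2}\max\Big\{C_0'd,\ \frac{\log_2(q/2d)-3}{24}\Big\}=\Omega\Big(\frac{d+\log q}{\varepsilon^2}\Big).
$$

Since $|X|=q^2$, this completes the proof of Theorem 8.

Over $\mathbb Q$, the integer $q$ in (10) is arbitrary. Hence $\kappa_N(1/2)=\infty$, and there is no $N$-monotone proper PAC learner for $N<d$.

For the quantitative statement in Theorem 9, let $D_P$ be $\mu_P$ with all labels equal to $1$. Since $D_P^n\le2^n(\mu_P^0)^n$, the function $\mathbb E_{D_P^n}A(S)$ is a $2^{-n}$-part of $\bar A_n(\mu_P)$. Its error under $D_P$ is at most $1/2$, so $\mathbb E_{\mu_P}\bar A_n(\mu_P)^+\ge2^{-n-1}$ for every $P$. Lemma 4 and (9), applied to $c_A$, give

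$$
2^{-n-1}\le d/q+3\sqrt{n\gamma}.
$$

Letting $q\to\infty$ yields $\gamma\ge4^{-n}/(36n)$.

**Sufficiency of $N=d$ over $\mathbb Q$.** We construct the lists of Lemma 7. Given $d$ inputs, consider each subset $I$ of them with distinct abscissae. Let $P_I$ be the interpolating polynomial of degree less than $|I|$, with $P_\emptyset=0$. Let $W_I$ be the monic polynomial of degree $|I|$ vanishing at those abscissae. If $|I|=d$, add $P_I$ to the list. Otherwise add $P_I+\lambda W_I$ for $\lambda=0,\dots,n$.

Consider a sample of size $n$ labeled by a curve. If it has at least $d$ distinct positive points, any $d$ of them determine that curve. Otherwise, let $I$ be the set of all its positive points, and pad $I$ to $d$ entries of the sample. Each negative point lies on at most one of the $n+1$ curves $P_I+\lambda W_I$, so one of these curves is consistent with the sample.

Lemma 7 and Theorem 5 now give a $d$-monotone proper PAC learner, which is also $N$-monotone for every $N\ge d$. ∎
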